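# A Square-Root Law for Nested Natural Policy Gradient in Zero-Sum Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Natural Policy Gradient (NPG) solves finite-horizon zero-sum Linear Quadratic (LQ) games while keeping every iterate robust. Wu, Barakat, Fatkhullin and He proved that it converges linearly by establishing gradient domination. Their iteration bound grows at least linearly in the distribution mismatch $\ell$, the factor by which the equilibrium closed loop amplifies the noise covariance. We ask whether gradient domination gives the true speed of the method, and show that it does not. For state dimension $m$, horizon $N$ and normalized stepsize $\rho$, the same algorithm reaches accuracy $\epsilon$ in $\widetilde O(\rho^{-1}(\sqrt{m\min\{N,\ell\}}+m))+O(\rho^{-1}\log(1/\epsilon))$ outer iterations. Both square roots are necessary: (i) a scalar game forces $\Omega(\sqrt\ell/\rho)$ NPG iterations, and (ii) an $m$-dimensional game forces $\Omega(\sqrt{m\ell})$ Gauss–Newton iterations, for which $\rho=1$. The proof replaces gradient domination by a log-determinant potential that the game's Riccati map cannot increase.

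## 1. Introduction

Global guarantees for policy gradient methods in control usually combine a descent inequality with gradient domination, which bounds the optimality gap by the squared gradient norm. For the Linear Quadratic Regulator (LQR), this gives an iteration count proportional to the size of the optimal state covariance [8]. That quantity is large whenever the optimal closed loop has a slow mode.

Zero-sum LQ games add a maximizing disturbance and are the game form of $\mathcal H_\infty$ control [12]. Nested methods let the disturbance best-respond before each controller update. Although the resulting objective is not coercive, nested NPG never leaves the set of robust controllers, a property called Implicit Regularization (IR) [2, 3].

Wu et al. [1] proved gradient domination for this objective in finite horizon. To reduce an initial gap $\Delta_0$ to $\epsilon$, their analysis prescribes at least
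$$\frac{4\ell}{\rho}\log\frac{\Delta_0}{\epsilon}\tag{1.1}$$
outer iterations. It is not clear whether the factor $\ell$ belongs to the algorithm or to the proof. It cannot be removed from the gradient domination inequality (Remark 6.2), yet for Markov decision processes NPG has rates free of mismatch [10, 11]. We show that for LQ games the correct factor is $\sqrt\ell$.

**Contributions.** For nested NPG and nested Gauss–Newton, from any robust initial controller, we prove the last-iterate bound
$$T=O\Big(\rho^{-1}\big(\sqrt{m\Lambda\min\{N,\ell\Lambda\}}+m\Lambda+\log(1/\epsilon)\big)\Big).\tag{1.2}$$
Here $\Lambda$ is an explicit logarithm of the problem data and does not depend on $\epsilon$. The bound persists under gradient errors of order $\sqrt\epsilon$.

We then prove lower bounds. For scalar games, (1.2) is sharp in $\rho$, $\ell$, $N$ and $\epsilon$, up to the factor $\Lambda$. The $\sqrt\ell$ lower bound holds for every stagewise policy improvement rule. A second construction shows that the factor $\sqrt m$ is necessary for Gauss–Newton.

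**Paper organization.** Section 2 reviews related work. Sections 3 and 4 describe the game and the algorithms. Section 5 proves (1.2), and Section 6 gives the lower bounds. Matrix identities and two proofs are in the appendices.

## 2. Related work

**Policy optimization for LQ problems.** The bounds of Fazel et al. [8], and those of Hambly et al. [9] in finite horizon, are linear in the optimal state covariance. The mismatch-free rates of [10, 11] use a Bregman distance weighted by the optimal state distribution. Remark 6.3 applies that argument to the one-player NPG flow. Our lower bounds show that its conclusion fails with two players.

**Zero-sum LQ games.** Nested methods were analyzed in [4, 5], and IR was established in [2, 3]. Cui et al. [6] proved global linear convergence of nested policy iteration in infinite horizon, with a contraction factor depending on the initial sublevel set. Lee [7] studies a single-loop method with damped value updates. The closest work is [1], whose setting and algorithm we keep. We know of no earlier bound for nested NPG in these games that is sublinear in $\ell$, and of no earlier lower bound.

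**Potentials for Riccati maps.** Riccati maps with definite weights contract projective metrics on positive definite matrices [13, 14]. Our potential is a determinantal cross-ratio in this spirit, adapted to the indefinite map of a game. Log-determinant potentials also underlie the square-root iteration counts of interior-point methods [15]. The Riccati difference identities we use are classical [16]. The main new ingredient is Lemma 5.3.

## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. Subscripts $h$ index stages and superscripts $t$ index iterations. For symmetric $M,X$ with $I+MX$ invertible, let
$$\gamma(M,X):=(I+MX)^{-1}M=\nabla_X\log|\det(I+MX)|.$$
This symmetric matrix is nondecreasing in $M$ and nonincreasing in $X$ along segments on which it is defined (Lemma A.1).

**Stochastic zero-sum LQ games.** The state $x_h\in\mathbb R^m$ follows
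$$x_{h+1}=A_hx_h+B_hu_h+D_hw_h+\xi_h,\qquad 0\le h<N.$$
The vectors $x_0,\xi_0,\dots,\xi_{N-1}$ are independent and centered. Their covariances $\Theta_0,\dots,\Theta_N$ have smallest eigenvalue $\phi>0$. With $u_h=-K_hx_h$ and $w_h=-L_hx_h$, the controller minimizes and the disturbance maximizes
$$\mathcal G(K,L)=\mathbb E\Big[\sum_{h<N}\big(x_h^\top Q_hx_h+u_h^\top R^u_hu_h-w_h^\top R^w_hw_h\big)+x_N^\top Q_Nx_N\Big],$$
where $Q_h\succeq0$ and $R_h^u,R_h^w\succ0$. Set $r:=\min_h\lambda_{\min}(R_h^u)$.

**Stage operators.** Fix a stage and omit its index. Let
$$W:=D(R^w)^{-1}D^\top,\qquad S:=B(R^u)^{-1}B^\top-W.$$
Call $P\succeq0$ *admissible* if $R^w-D^\top PD\succ0$. The admissible set is convex, and together with $P$ it contains every $P'$ with $0\preceq P'\preceq P$. For admissible $P$, define
$$\widetilde P:=P(I-WP)^{-1},\qquad G:=R^u+B^\top\widetilde PB,\qquad \hat K:=G^{-1}B^\top\widetilde PA,$$
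$$\mathcal T_K(P):=Q+K^\top R^uK+(A-BK)^\top\widetilde P(A-BK),\qquad \mathcal R(P):=\mathcal T_{\hat K}(P).$$
Completing the square gives
$$\mathcal T_K(P)=\mathcal R(P)+Z^\top Z,\qquad Z:=G^{1/2}(K-\hat K).\tag{3.1}$$
The closed loop of $K$ against the best-responding disturbance is
$$A_K:=(I-WP)^{-1}(A-BK)=A_{\hat K}-\widetilde BZ,\qquad \widetilde B:=(I-WP)^{-1}BG^{-1/2}.\tag{3.2}$$

**Lemma 3.1.** *If $P$ and $P+Y$ are admissible, then*
$$\mathcal T_K(P+Y)-\mathcal T_K(P)=A_K^\top\,\gamma\big(Y,\gamma(-W,P)\big)A_K,\tag{3.3}$$
$$\mathcal R(P+Y)-\mathcal R(P)=A_{\hat K}^\top\,\gamma\big(Y,\gamma(S,P)\big)A_{\hat K},\tag{3.4}$$
$$\widetilde B\widetilde B^\top=\gamma(S,P)-\gamma(-W,P),\qquad \gamma(-W,P)=-D(R^w-D^\top PD)^{-1}D^\top.\tag{3.5}$$
*In particular, $\mathcal T_K$ and $\mathcal R$ have derivatives $Y\mapsto A_K^\top YA_K$ and $Y\mapsto A_{\hat K}^\top YA_{\hat K}$, so both are monotone.*

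The proof is in Appendix A.

**The primal function.** Let $P_N(K)=Q_N$ and $P_h(K)=\mathcal T_{K_h}(P_{h+1}(K))$. The robust set $\mathcal K$ is the open set of those $K$ for which each $P_{h+1}(K)$ is admissible for stage $h$. For $K\in\mathcal K$, the inner problem has a unique solution $L(K)$ [1, Lemma 4.1], and
$$\Phi(K):=\mathcal G(K,L(K))=\sum_h\operatorname{Tr}(P_h(K)\Theta_h).$$
We assume $\mathcal K\ne\emptyset$. Put $P_N^*=Q_N$ and $P_h^*=\mathcal R(P^*_{h+1})$. By (3.1) and monotonicity, $P_h^*\preceq P_h(K)$ on $\mathcal K$. The gains $\hat K$ at $P^*_{h+1}$ form the equilibrium controller $K^*$. We write $L^*=L(K^*)$ and $\Phi^*=\Phi(K^*)$.

**Distribution mismatch.** With $\bar A_h:=A_h-B_hK_h^*-D_hL_h^*$, define
$$C_0=I,\qquad C_{h+1}=\bar A_hC_h\bar A_h^\top+I,\qquad \ell:=\max_h\|C_h\|.\tag{3.6}$$

## 4. Nested Natural Policy Gradient Algorithms

With an exact inner loop, the algorithm of [1, 2] is
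$$K_h^{t+1}=K_h^t-\tau F_h(K^t),\qquad F_h(K):=G_h(K_h-\hat K_h),\tag{4.1}$$
where $G_h$ and $\hat K_h$ are evaluated at $P_{h+1}(K)$. Nested Gauss–Newton, or policy iteration, sets $K_h^{t+1}=\hat K_h$ instead.

To treat both methods, write $P_h^t=P_h(K^t)$. Call an update a *$\rho$-step*, for $\rho\in[0,1]$, if at every stage
$$\mathcal T_{K_h^{t+1}}(P^t_{h+1})-\mathcal R(P^t_{h+1})\preceq(1-\rho)^2\big(\mathcal T_{K_h^t}(P^t_{h+1})-\mathcal R(P^t_{h+1})\big).\tag{4.2}$$
Gauss–Newton takes $1$-steps.

**Initialization.** Fix $K^0\in\mathcal K$. A number $\eta\in(0,1]$ is a *slack* of $K^0$ if there are matrices $\bar P_h$, with $\bar P_{h+1}$ admissible for stage $h$, such that
$$\bar P_N\succeq Q_N+\eta I,\qquad \bar P_h\succeq\mathcal T_{K_h^0}(\bar P_{h+1})+\eta I.\tag{4.3}$$
Equivalently, $K^0$ stays robust when $\eta I$ is added to every $Q_h$. Every $K^0\in\mathcal K$ has a slack, and Lemma A.2 gives an explicit one. Set
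$$\chi:=\max_h\|P_h^0-P_h^*\|,\qquad \lambda:=\max\Big\{\frac1\eta,\ \frac{2\max_h\|B_h\|^2}{r}\Big\},$$
$$\Lambda:=1+\log\big(1+2\lambda\ell(\chi+\chi^2/\eta)\big).$$
These quantities are used only in the analysis.

## 5. Convergence Analysis

### 5.1. Implicit regularization and a potential

We first recall IR [2, Theorem 3.7] in the form we need.

**Lemma 5.1 (Implicit regularization).** *Along $\rho$-steps, $K^t\in\mathcal K$ and $P_h^*\preceq P_h^{t+1}\preceq P_h^t$. If $\tau\|G_h\|\le1$ at $K^0$ for all $h$, then (4.1) takes $\rho$-steps with $\rho=\tau r$.*

*Proof.* Use backward induction on $h$. If $0\preceq P^{t+1}_{h+1}\preceq P^t_{h+1}$, then $P^{t+1}_{h+1}$ is admissible and $P_h^{t+1}\preceq\mathcal T_{K_h^{t+1}}(P^t_{h+1})\preceq P_h^t$.

Update (4.1) replaces $Z$ by $(I-\tau G)Z$ in (3.1). Since $G$ is monotone in $P$, induction on $t$ gives $\tau rI\preceq\tau G\preceq I$, and (4.2) follows. ∎

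Thus $P_h^t$ lies in $\mathcal I_h:=\{P:P_h^*\preceq P\preceq P_h^0\}$, and $\mathcal R$ maps $\mathcal I_{h+1}$ into $\mathcal I_h$. By (4.3), $\bar P_h\succeq P_h^0+\eta I$. Put
$$\bar X_h:=\bar P_h-P_h^*,\qquad M_h^-:=-\bar X_h^{-1},\qquad M_h^+:=\lambda C_h.$$
For $P\in\mathcal I_h$ and $X=P-P_h^*$, we have $I+X^{1/2}MX^{1/2}\succ0$ whenever $M\succeq M_h^-$. We may therefore define the potential
$$f_h(P):=\log\det(I+M_h^+X)-\log\det(I+M_h^-X).\tag{5.1}$$
Its gradient is
$$\Gamma_h(P)=\gamma(M_h^+,X)-\gamma(M_h^-,X)=\big((\lambda C_h)^{-1}+X\big)^{-1}+(\bar X_h-X)^{-1}\succ0.\tag{5.2}$$

**Lemma 5.2 (Contraction of the potential).** *We have $0\le f_h\le m(\Lambda-1)$ on $\mathcal I_h$. Moreover, for $P\in\mathcal I_{h+1}$:*

*(a) $f_h(\mathcal R(P))\le\big(1-\frac1{4\ell\Lambda}\big)f_{h+1}(P)$;*

*(b) $\nabla(f_h\circ\mathcal R)(P)\preceq\Gamma_{h+1}(P)$;*

*(c) $\widetilde B\widetilde B^\top\preceq\Gamma_{h+1}(P)$.*

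*Proof.* Let $\Xi_h=M_h^+-M_h^-$ and $Y=X(I+M_h^-X)^{-1}=X+X(\bar X_h-X)^{-1}X$. Then
$$f_h(P)=\log\det(I+\Xi_hY),\qquad 0\prec\Xi_h\preceq2\lambda\ell I,\qquad 0\preceq Y\preceq(\chi+\chi^2/\eta)I.$$
So every eigenvalue $s$ of $\Xi_hY$ satisfies $0\le\log(1+s)\le\Lambda-1$. This proves the first claim.

Let $\bar S=\gamma(S,P^*_{h+1})$ and $\widetilde M^\pm=\bar S+\bar A_hM_h^\pm\bar A_h^\top$. We claim that
$$M^-_{h+1}\prec\gamma(-W,P^*_{h+1})\preceq\bar S\preceq\tfrac\lambda2I\preceq M^+_{h+1},\tag{5.3}$$
$$M^-_{h+1}\preceq\widetilde M^-\preceq\widetilde M^+\preceq M^+_{h+1}-\tfrac\lambda2I.\tag{5.4}$$
By (3.5) and a Schur complement, the first inequality in (5.3) is the admissibility of $\bar P_{h+1}$. The second follows from (3.5), the third from $\bar S\preceq\gamma(S,0)=S$, and the fourth from $C_{h+1}\succeq I$.

For (5.4), note that (4.3), (3.1) and (3.4) give
$$\bar X_h\succeq\bar A_h^\top(\bar X_{h+1}^{-1}+\bar S)^{-1}\bar A_h.$$
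The matrix being inverted is positive definite by (5.3). A Schur complement then yields $\bar A_h\bar X_h^{-1}\bar A_h^\top\preceq\bar X_{h+1}^{-1}+\bar S$, which is the first inequality in (5.4). The second is immediate, and the last follows from (3.6) and $\bar S\preceq\frac\lambda2I$.

Now let $P\in\mathcal I_{h+1}$, and take $X,Y$ at index $h+1$. By (3.4),
$$\mathcal R(P)-P_h^*=\bar A_h^\top X(I+\bar SX)^{-1}\bar A_h.$$
Substitute this into (5.1) and use Sylvester's determinant identity. The factors $\det(I+\bar SX)$ cancel, leaving
$$f_h(\mathcal R(P))=\log\det(I+\widetilde M^+X)-\log\det(I+\widetilde M^-X).\tag{5.5}$$
By (5.4), this is at most
$$\log\det\big(I+(\Xi_{h+1}-\tfrac\lambda2I)Y\big)\le\log\det\big(I+(1-\tfrac1{4\ell})\Xi_{h+1}Y\big).$$
For an eigenvalue $s$ of $\Xi_{h+1}Y$, put $u=\log(1+s)\le\Lambda-1$. Concavity and $1-e^{-u}\ge u/(1+u)$ give
$$\log\big(1+(1-\tfrac1{4\ell})s\big)\le u-\frac{1-e^{-u}}{4\ell}\le u-\frac{u}{4\ell\Lambda}.$$
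Summing over eigenvalues proves (a).

The gradient of (5.5) is $\gamma(\widetilde M^+,X)-\gamma(\widetilde M^-,X)$, so (b) follows from (5.4) and the monotonicity of $\gamma$. Finally, (3.5) and (A.2) give
$$\widetilde B\widetilde B^\top=\gamma(\bar S,X)-\gamma\big(\gamma(-W,P^*_{h+1}),X\big),$$
so (c) follows from (5.3) in the same way. ∎

Next we measure how far a gain lags behind the greedy gain $\hat K$. Let
$$\psi(y)=\begin{cases}\log(1+y^2),&0\le y\le1,\\ y-1+\log2,&y\ge1.\end{cases}$$
This function is increasing, convex and $C^1$, and $y-1\le\psi(y)\le y^2$. For $P\in\mathcal I_{h+1}$ and a stage gain $K$ with $\mathcal T_K(P)\in\mathcal I_h$, define the *lag* $y\ge0$ and an auxiliary number $z\ge0$ by
$$\psi(y)=\log(1+z^2)=f_h(\mathcal T_K(P))-f_h(\mathcal R(P)).\tag{5.6}$$
Write $f_h^t=f_h(P_h^t)$, and let $y_h^t$ be the lag of $(K_h^t,P^t_{h+1})$.

**Lemma 5.3 (Descent lemma).** *Along $\rho$-steps, for $0\le h<N$,*
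$$f_h^t\le\big(1-\tfrac1{4\ell\Lambda}\big)f^t_{h+1}+\psi(y_h^t),\tag{5.7}$$
$$y_h^{t+1}+f_{h+1}^{t+1}\le y_h^t+f_{h+1}^t-\rho\min\{y_h^t,1\}.\tag{5.8}$$

A small lag enters (5.7) quadratically and (5.8) linearly. This difference produces the square root.

*Proof.* Inequality (5.7) is (5.6) combined with Lemma 5.2(a).

For (5.8), we first record three facts about a pair $(K,P)$ as in (5.6). Put $E=Z^\top Z$ and $\Gamma=\Gamma_h(\mathcal R(P))$, and let $\Gamma',\Gamma''$ be the two positive definite summands of $\Gamma$ in (5.2). For $s\in[0,1]$,
$$\exp\big(f_h(\mathcal R(P)+sE)-f_h(\mathcal R(P))\big)=\frac{\det(I+s\Gamma'E)}{\det(I-s\Gamma''E)}.$$
The right side is a power series in $s$ with nonnegative coefficients. It starts with $1+s\operatorname{Tr}(\Gamma E)$ and equals $1+z^2$ at $s=1$. Hence:

1. It is at most $1+sz^2$.
2. $\|Z\Gamma^{1/2}\|_F^2=\operatorname{Tr}(\Gamma E)\le z^2$.
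3. $\Gamma_h(\mathcal T_K(P))\succeq\Gamma/(1+z^2)$.

For fact 3, fact 2 gives $E\preceq z^2(\Gamma')^{-1}$, which handles the first summand. The second summand only increases when $E$ is added.

*Step 1: update the gain.* Keep $P=P^t_{h+1}$ and replace $K_h^t$ by $K_h^{t+1}$. By (4.2), the monotonicity of $f_h$ and fact 1, the number $z$ becomes at most $(1-\rho)z$.

As a function of $z$, the lag has derivative $1$ on $[0,1]$ and $2z/(1+z^2)$ on $[1,\infty)$. It is therefore concave, and $z\,\frac{dy}{dz}\ge\min\{y,1\}$. So the lag drops by at least $\rho\min\{y_h^t,1\}$.

*Step 2: update the continuation value.* Keep $K=K_h^{t+1}$. Let $U=P^t_{h+1}-P^{t+1}_{h+1}\succeq0$, and move along $P(s)=P^t_{h+1}-sU$ for $s\in[0,1]$. At $P(s)$, set
$$p:=\|U^{1/2}A_{\hat K}\Gamma^{1/2}\|_F,\qquad q:=\operatorname{Tr}\big(U\,\Gamma_{h+1}(P(s))\big)^{1/2}.$$
Then $p^2=-\frac{d}{ds}f_h(\mathcal R(P(s)))$ and $q^2=-\frac d{ds}f_{h+1}(P(s))$. Lemma 5.2(b) gives $p\le q$, and Lemma 5.2(c) gives $\|U^{1/2}\widetilde B\|_F\le q$. By fact 3, (3.2) and fact 2,
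$$-\frac d{ds}f_h(\mathcal T_K(P(s)))\ge\frac{\|U^{1/2}(A_{\hat K}-\widetilde BZ)\Gamma^{1/2}\|_F^2}{1+z^2}\ge\frac{(p-zq)_+^2}{1+z^2}.$$
Therefore
$$\frac d{ds}\psi(y)\le p^2-\frac{(p-zq)_+^2}{1+z^2}\le q^2\Big(1-\frac{(1-z)_+^2}{1+z^2}\Big)=q^2\psi'(y).$$
The second inequality holds because the expression before it is nondecreasing in $p$.

Thus $dy/ds\le q^2$ wherever $y>0$. Since $y$ is continuous, it grows by at most $\int_0^1q^2\,ds=f^t_{h+1}-f^{t+1}_{h+1}$. Combining the two steps gives (5.8). ∎

### 5.2. Last-iterate convergence

**Theorem 5.4 (Square-root law).** *Let $K^0\in\mathcal K$, and let the iterates take $\rho$-steps with $\rho>0$. Put $\nu=\min\{2N,4\ell\Lambda\}$. For $\epsilon\in(0,1]$, we have $\max_h\operatorname{Tr}(P_h^T-P_h^*)\le\epsilon$ whenever*
$$T\ge\frac{16}\rho\big(\sqrt{m\Lambda\nu}+m\Lambda\big)+\frac4\rho\log\frac2\epsilon.\tag{5.9}$$
*In particular, $\Phi(K^T)-\Phi^*\le\epsilon N\max_h\|\Theta_h\|$.*

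*Proof.* Let $\omega_h=1+h/N\in[1,2]$, and put $\hat f_h^t=\omega_hf_h^t$ and $\hat y_h^t=\omega_{h+1}y_h^t$. We have $\omega_h/\omega_{h+1}\le1-\frac1{2N}$, and convexity gives $\omega\psi(y)\le\psi(\omega y)$ for $\omega\ge1$. Hence (5.7) implies
$$\hat f_h^t\le(1-1/\nu)\hat f^t_{h+1}+\psi(\hat y_h^t).$$
Multiplying (5.8) by $\omega_{h+1}$ shows that it also holds for $\hat f,\hat y$. Define
$$V^t:=\max_{0\le h<N}(\hat y_h^t+\hat f^t_{h+1}),\qquad \zeta(v):=\tfrac14\min\{1,\sqrt{v/\nu},v\}.$$
Since $y_h^0\le f_h^0+1$, Lemma 5.2 gives $V^0\le4m\Lambda$.

Fix $t$, and write $V=V^t$ and $\zeta=\zeta(V)$. We show by backward induction that $\hat f_h^t\le V-\zeta$ for all $h$. This holds for $\hat f_N^t=0$. If $x=\hat f^t_{h+1}\in[0,V-\zeta]$, then
$$\hat f_h^t\le(1-1/\nu)x+\psi(V-x).$$
The right side is convex in $x$, so it suffices to check the endpoints.

- At $x=0$, it equals $\psi(V)\le V-(1-\log2)\min\{V,1\}\le V-\zeta$.
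- At $x=V-\zeta$, it is at most $V-\zeta-(V-\zeta)/\nu+\zeta^2$. This is at most $V-\zeta$, because $\nu\zeta^2\le V/16\le V-\zeta$.

Now apply (5.8) to $\hat f,\hat y$. If $\hat y_h^t\ge\zeta$, its right side is at most $V-\rho\zeta$. If $\hat y_h^t<\zeta$, it is at most $(1-\rho)\zeta+V-\zeta$, which is the same number. Hence
$$V^{t+1}\le V^t-\rho\,\zeta(V^t).$$
Suppose $V^T>\epsilon/2$. Since $\zeta$ is nondecreasing, each of the first $T$ steps satisfies $\int_{V^{t+1}}^{V^t}dv/\zeta(v)\ge\rho$. Thus
$$\rho T<\int_{\epsilon/2}^{4m\Lambda}\frac{dv}{\zeta(v)}\le16m\Lambda+16\sqrt{m\Lambda\nu}+4\log\frac2\epsilon,$$
contradicting (5.9). So $f_h^T\le V^T\le\epsilon/2$ for all $h$.

Finally, $\lambda C_h\succeq I$ gives $f_h^T\ge\log\big(1+\operatorname{Tr}(P_h^T-P_h^*)\big)$, and $e^{\epsilon/2}-1\le\epsilon$. ∎

**Corollary 5.5 (Inexact gradients).** *Let $\tau>0$ be as in Lemma 5.1. There is $c>0$, depending only on the game, $K^0$ and $\tau$, such that the following holds for every $\epsilon\in(0,1]$. If each natural gradient in (4.1) has Frobenius error at most $c\sqrt\epsilon$, then all iterates lie in $\mathcal K$, and $\max_h\operatorname{Tr}(P_h^T-P_h^*)\le3\epsilon$ under (5.9).*

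The proof is in Appendix B. Solving the inner problem to accuracy $O(\epsilon)$, as in [1], produces errors of this order. We do not estimate $c$, so we claim no new sample complexity.

**Remark 5.6.** Proposition 5.8 of [1] states that $\Phi-\Phi^*\le\mu\|F\|_F^2$ on a set containing the iterates. The proof of their Theorem 5.12 then gives the contraction factor $1-\tau\phi/(4\mu)$. There, $r\mu$ is the supremum of the norms of a family of state covariances that includes the equilibrium one. Hence $r\mu/\phi\ge\ell$, which gives (1.1).

In (5.9), the mismatch is measured only at the equilibrium, appears under a square root, and does not multiply $\log(1/\epsilon)$. The gain is for $\ell$ large relative to $m$. When $m$ is comparable to $\ell$ or larger, the bound of [1] can be the better one.

## 6. Lower Bounds

Both examples give the two players equal authority:
$$B_h=D_h=R_h^u=R_h^w=\Theta_h=I,\qquad Q_h=0,\qquad A_h=A=aO,$$
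where $O$ is orthogonal, $a=\sqrt{1-\alpha}$ and $1/N\le\alpha\le1/2$. Then $S=0$, $G=(I-P)^{-1}$, $\hat K=PA$, and
$$\mathcal T_K(P)=A^\top PA+(K-PA)^\top(I-P)^{-1}(K-PA).\tag{6.1}$$
Here $P^*=0$, $\Phi^*=0$, $r=1$ and $\frac1{2\alpha}\le\ell\le\frac1\alpha$. In both examples $\Lambda=O(1+\log\ell)$. All iterates satisfy $P_h^t\preceq I/4$, so every stage problem is well conditioned.

**Theorem 6.1 (Mismatch and horizon).** *Let $m=1$, $O=1$ and $K_h^0=a/4$. Consider any iteration*
$$K_h^{t+1}=K_h^t-\theta_h^t(K_h^t-\hat K_h),\qquad 0\le\theta_h^t\le\theta\le2.$$
*Then $\Phi(K^T)\ge\Phi(K^0)/32$ for all $T\le\sqrt\ell/(8\theta)$.*

*Proof.* Since $\mathcal T_{a/4}(1/4)=a^2/4$, condition (4.3) holds with $\bar P_h=1/4$ and $\eta=\alpha/4$. The updates are $0$-steps, so $P_h^t\le1/4$ by Lemma 5.1. By (6.1),
$$\sum_{h<N}(K_h^t-\hat K_h)^2\le\sum_{h<N}(P_h^t-a^2P^t_{h+1})\le\frac{1+N\alpha}4\le\frac{N\alpha}2.\tag{6.2}$$
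Each step therefore has length at most $\theta\sqrt{N\alpha/2}$, and $T$ steps travel at most $\sqrt{N/128}$.

Since $\|K^0\|_F\ge\sqrt{N/32}$, we get $\|K^T\|_F^2\ge N/128$. The definition of $\mathcal T_K$ gives $P_h(K)\ge K_h^2$. Hence $\Phi(K^T)\ge N/128$, whereas $\Phi(K^0)\le N/4$. ∎

NPG with $\tau\le1$ satisfies the hypothesis with $\theta=4\tau/3$. Its last stage also obeys $P^t_{N-1}=(1-\tau)^{2t}a^2/16$. For $\tau\le1/2$ and small $\epsilon$, it thus needs
$$\Omega\big(\rho^{-1}(\sqrt\ell+\log(1/\epsilon))\big)$$
iterations. Taking $\alpha=1/N$ gives the same bound with $\sqrt N$.

The case $\theta=2$ covers every update that does not increase $\mathcal T_{K_h}(P^t_{h+1})$, even one chosen with full knowledge of the model.

**Remark 6.2.** The bound on $\sum_h(P_h^t-a^2P_{h+1}^t)$ in (6.2) also gives $\|F(K^0)\|_F^2\le2N\alpha/3$, while $\Phi(K^0)\ge N/32$. Every valid gradient domination constant in this example is therefore at least $3\ell/64$. So Theorem 5.4 cannot be obtained by sharpening the constant $\mu$ in [1].

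**Remark 6.3.** In the small-step limit, the factor $\sqrt\ell$ is caused by the second player. Take any problem with $D_h=0$ and $\Theta_h=I$. Let $\Delta=K-K^*$ and $\|\Delta\|_*^2=\sum_h\operatorname{Tr}(\Delta_hC_h\Delta_h^\top)$. Along $\dot K=-F(K)$, the cost difference identity of [8] gives, as in the mirror descent argument of [10, 11],
$$\tfrac d{ds}\|\Delta\|_*^2\le-r\|\Delta\|_*^2-(\Phi-\Phi^*).$$
Moreover, $\Phi$ is nonincreasing and $r\|\Delta\|_*^2\le\ell(\Phi-\Phi^*)$. Integrating shows that the relative gap at time $s$ is at most $\ell/(e^{rs}-1)$. One player thus reduces the gap by a factor of 32 in time $O((1+\log\ell)/r)$. In the game above, (6.2) forces time $\Omega(\sqrt\ell)$.

**Theorem 6.4 (Dimension).** *Let $m$ be even, and let $1/\alpha\ge81m^7$ be an integer. There are an orthogonal matrix $O$ and a time-invariant $K^0$ with slack $\alpha^2/6$ such that, for all sufficiently large $N$, nested Gauss–Newton satisfies*
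$$\Phi(K^T)\ge\Phi(K^0)/3\qquad\text{for all }T\le\sqrt{m\ell}/16.$$

The proof, in Appendix B, arranges for every decrease of the value matrix to have nearly rank one.

## 7. Conclusion

In fixed dimension, the worst-case number of outer iterations of nested NPG is of order $\rho^{-1}(\sqrt{\min\{N,\ell\}}+\log(1/\epsilon))$, up to the logarithm $\Lambda$. Three questions remain open:

- (a) whether the factors of $\Lambda$ are needed;
- (b) whether $\sqrt m$ is also necessary for small stepsizes, since Theorem 6.4 treats only Gauss–Newton;
- (c) whether the square-root law improves the dependence of the sample complexity on $\ell$.

## References

[1] J. Wu, A. Barakat, I. Fatkhullin, N. He. Learning zero-sum linear quadratic games with improved sample complexity and last-iterate convergence. *SIAM J. Control Optim.* 63 (2025), 3244–3271. Numbering follows arXiv:2309.04272.

[2] K. Zhang, X. Zhang, B. Hu, T. Başar. Derivative-free policy optimization for linear risk-sensitive and robust control design: Implicit regularization and sample complexity. NeurIPS, 2021.

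[3] K. Zhang, B. Hu, T. Başar. Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: Implicit regularization and global convergence. arXiv:1910.09496.

[4] K. Zhang, Z. Yang, T. Başar. Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. NeurIPS, 2019.

[5] J. Bu, L. J. Ratliff, M. Mesbahi. Global convergence of policy gradient for sequential zero-sum linear quadratic dynamic games. arXiv:1911.04672.

[6] L. Cui, T. Başar, Z.-P. Jiang. Robust reinforcement learning for risk-sensitive linear quadratic Gaussian control. arXiv:2212.02072.

[7] D. Lee. Convergence and divergence of a single-loop policy gradient method for discrete-time $H_\infty$ state-feedback control. arXiv:2612.45609.

[8] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.

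[9] B. Hambly, R. Xu, H. Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. *SIAM J. Control Optim.* 59 (2021).

[10] A. Agarwal, S. Kakade, J. D. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *J. Mach. Learn. Res.* 22 (2021).

[11] G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Math. Program.* 198 (2023).

[12] T. Başar, P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[13] P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.* 31 (1993).

[14] C. Liverani, M. Wojtkowski. Generalization of the Hilbert metric to the space of positive definite matrices. *Pacific J. Math.* 166 (1994).

[15] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

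[16] P. Lancaster, L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

## Appendix A. Technical Lemmas and Auxiliary Results

**Lemma A.1.** *Whenever the inverses exist,*
$$\gamma(M,X)-\gamma(M',X)=(I+MX)^{-1}(M-M')(I+XM')^{-1},\tag{A.1}$$
$$\gamma(M,X+Y)=\gamma(\gamma(M,X),Y),\tag{A.2}$$
$$\gamma(X+Y,M)-\gamma(X,M)=(I+XM)^{-1}\gamma\big(Y,\gamma(M,X)\big)(I+MX)^{-1}.\tag{A.3}$$
*The derivatives of $\gamma(M,X)$ in $M$ and in $X$, in direction $U$, are $(I+MX)^{-1}U(I+XM)^{-1}$ and $-\gamma U\gamma$, respectively.*

*Proof.* Identity (A.1) follows from $\gamma(M',X)=M'(I+XM')^{-1}$. The factorization
$$I+M(X+Y)=(I+MX)(I+\gamma(M,X)Y)$$
gives (A.2). By (A.1), the left side of (A.3) equals $(I+XM)^{-1}Y(I+M(X+Y))^{-1}$, and the same factorization gives (A.3). The derivatives follow from (A.1) and (A.2). ∎

*Proof of Lemma 3.1.* Admissibility gives
$$I+P^{1/2}SP^{1/2}\succeq I-P^{1/2}WP^{1/2}\succ0,$$
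so the inverses exist. We have $\widetilde P=\gamma(P,-W)$. Woodbury's identity and (A.2) give $\mathcal R(P)=Q+A^\top\gamma(P,S)A$. Also $R^u\hat K=B^\top PA_{\hat K}$, whence $A_{\hat K}=(I+SP)^{-1}A$. Now (3.3) and (3.4) follow from (A.3).

By (A.1),
$$\gamma(S,P)-\gamma(-W,P)=(I+SP)^{-1}B(R^u)^{-1}B^\top(I-PW)^{-1}.$$
This equals $\widetilde B\widetilde B^\top$, because $(I+SP)(I-WP)^{-1}B=B(R^u)^{-1}G$. The second identity in (3.5) follows from $(I-WP)D=D(R^w)^{-1}(R^w-D^\top PD)$. ∎

**Lemma A.2 (An explicit slack).** *Let $A_h^0$ be the closed-loop matrices of $(K^0,L(K^0))$. Set $\Omega_N=I$ and $\Omega_h=I+(A_h^0)^\top\Omega_{h+1}A_h^0$. With $o=\max_h\|\Omega_h\|$ and $b=\max_h\|\gamma(-W_h,P^0_{h+1})\|$, the number $\eta=1/\max\{1,4o^2b\}$ is a slack of $K^0$.*

*Proof.* Take $\bar P_h=P_h^0+2\eta\Omega_h$. Since $2\eta ob\le\frac1{2o}<1$, these matrices are admissible. By (3.3) and $\Omega_h\preceq oI$,
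$$\mathcal T_{K_h^0}(\bar P_{h+1})-P_h^0\preceq\frac{2\eta(\Omega_h-I)}{1-\frac1{2o}}\preceq2\eta\Omega_h-\eta I.\qquad∎$$

## Appendix B. Remaining Proofs

### B.1. Proof of Corollary 5.5

The map $K\mapsto K-\tau F(K)$ is smooth on $\mathcal K$. Each $P_h(K)$ is minimized at $K^*$, so its derivative vanishes there. The Jacobian of the map at $K^*$ therefore acts blockwise as $I-\tau G_h$ and has norm at most $1-\rho$. Hence the map is a $(1-\rho/2)$-contraction on a ball in $\mathcal K$ centered at $K^*$.

By Theorem 5.4 and (3.1), the exact orbit converges to $K^*$. After finitely many steps it stays in the concentric ball of half the radius. Use local Lipschitz continuity up to that time and contraction afterwards. This shows that sufficiently small errors, of size at most $\delta$, keep the inexact orbit in $\mathcal K$ and within $c_1\delta$ of the exact orbit for all $t$.

Each function $e_h(K)=\operatorname{Tr}(P_h(K)-P_h^*)$ is smooth and nonnegative. So $\|\nabla e_h\|_F^2\le c_2e_h$ on a compact neighborhood of the closure of the orbit. By Taylor's formula, $e_h$ at the inexact iterate is at most twice its value at the exact iterate, plus $c_3\delta^2$. Take $\delta=c\sqrt\epsilon$ with $c$ small. ∎

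### B.2. Proof of Theorem 6.4

*Step 1: construction.* Let $O$ be block diagonal, with planar rotations by the angles $2\pi k\alpha$ for $k=1,\dots,m/2$. Let $v=\sqrt{2/m}\,(1,0,1,0,\dots)^\top$. The eigenvalues of $O$ are distinct $(1/\alpha)$-th roots of unity, and $v$ has squared weight $1/m$ on each eigenvector. Hence
$$\sum_{j=0}^{1/\alpha-1}(O^\top)^jvv^\top O^j=\frac{I}{m\alpha}.$$
Let $\mathsf P^0$ solve $\mathsf P^0=A^\top\mathsf P^0A+\frac{m\alpha}8vv^\top$. Taking traces, and summing the series solution over periods, gives
$$\operatorname{Tr}\mathsf P^0=\frac m8,\qquad \mathsf P^0\preceq\frac{I}{8(1-e^{-1})}\preceq\frac I4.$$
At every stage use the gain
$$K^0=\mathsf P^0A+\varsigma(I-\mathsf P^0)Avv^\top,$$
where $\varsigma\in(0,1]$ solves $\varsigma^2v^\top A^\top(I-\mathsf P^0)Av=m\alpha/8$. By (6.1), $\mathcal T_{K^0}(\mathsf P^0)=\mathsf P^0$. The closed loop at $\mathsf P^0$ is $A_{K^0}=A(I-\varsigma vv^\top)$, which has norm at most $a$. By (3.3),
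$$\mathcal T_{K^0}\big(\mathsf P^0+\tfrac\alpha4I\big)\preceq\mathsf P^0+\frac\alpha4\cdot\frac{1-\alpha}{1-\alpha/3}\,I\preceq\mathsf P^0+\Big(\frac\alpha4-\frac{\alpha^2}6\Big)I.$$
So $\alpha^2/6$ is a slack for every $N$.

*Step 2: the long-horizon limit.* Let $P^t_{(j)}$ be the value matrix with $j$ stages remaining. It does not depend on $N$. We show by induction on $t$ that it has a limit $\mathsf P^t$ as $j\to\infty$.

For $t=0$, monotonicity gives $Y:=P^0_{(j)}-\mathsf P^0\preceq0$. With $H=I-\mathsf P^0$, we have $\gamma(Y,-H^{-1})=Y+Y(H-Y)^{-1}Y\succeq Y$. So (3.3) gives
$$0\preceq\mathsf P^0-P^0_{(j+1)}\preceq A_{K^0}^\top(\mathsf P^0-P^0_{(j)})A_{K^0},$$
and convergence follows.

For the induction step, set
$$H^t_{(j)}=I-P^t_{(j)},\qquad E^t_{(j+1)}=P^t_{(j+1)}-A^\top P^t_{(j)}A\succeq0,\qquad U_{(j)}=P^t_{(j)}-P^{t+1}_{(j)}.$$
The new gain is $P^t_{(j)}A$, so (6.1) yields
$$E^{t+1}_{(j+1)}=A^\top U_{(j)}\big(H^t_{(j)}+U_{(j)}\big)^{-1}U_{(j)}A,$$
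$$U_{(j+1)}=E^t_{(j+1)}+A^\top U_{(j)}A-E^{t+1}_{(j+1)}.$$
This is the Riccati recursion of the LQR problem $x^+=Ax+u$, with state weights $E^t_{(j+1)}$, input weights $H^t_{(j)}$ and zero terminal cost.

Extend these weights beyond the horizon by $0$ and $I$. Since $\|A\|<1$, the cost is a bounded quadratic form in the initial state and a square-summable input sequence. By the induction hypothesis, its coefficient operators are uniformly bounded and converge strongly as $j\to\infty$. The operator of the term quadratic in the input is at least $\frac34I$, so its inverse also converge strongly. The minimum therefore converges to that of the stationary problem. This proves that $\mathsf P^{t+1}$ exists.

Write $\mathsf H,\mathsf E$ for the limits at iteration $t$, write $\mathsf H',\mathsf E'$ for those at $t+1$, and let $\mathsf U=\mathsf P^t-\mathsf P^{t+1}$. Then
$$x_0^\top\mathsf Ux_0=\min_u\sum_{i\ge0}\big(x_i^\top\mathsf Ex_i+u_i^\top\mathsf Hu_i\big),\tag{B.1}$$
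$$\mathsf H'=\mathsf H+\mathsf U,\qquad \mathsf E'=A^\top\mathsf U(\mathsf H')^{-1}\mathsf UA,\qquad A^\top\mathsf HA=\mathsf H+\mathsf E-\alpha I.\tag{B.2}$$

*Step 3: the decrease has nearly rank one.* Put $\beta=5m\alpha$. We show by induction on $t$ that
$$x^\top\mathsf Ex\le t\beta^2x^\top\mathsf Hx$$
on some subspace $\mathcal V$ of dimension $m-1$. For $t=0$, take $\mathcal V=v^\perp$.

Assume the claim at iteration $t$. Use the norm $|x|^2=x^\top\mathsf Hx$, and let $\Pi$ be the projection onto $\mathcal V$ that is orthogonal in this norm. Define $\sigma\in(0,1)$ by $\sigma^2/(1-\sigma^2)=(t+1)\beta^2$.

Since $\|A-I\|\le(1+\pi m)\alpha$ and $\frac34I\preceq\mathsf H\preceq I$, we have $|Ax-x|\le\beta|x|$. For $x\in\mathcal V$, this and (B.2) give
$$|(I-\Pi)Ax|\le\beta|x|,\qquad |Ax|^2\le(1+t\beta^2)|x|^2\le\frac{|x|^2}{1-\sigma^2}.$$
In (B.1), steer each $x\in\mathcal V$ to $x^+=(1-\sigma)\Pi Ax\in\mathcal V$. The input is $-\sigma\Pi Ax-(I-\Pi)Ax$. The stage cost is at most $\frac{2\sigma^2}{1-\sigma^2}|x|^2$, and $|x^+|^2\le\frac{1-\sigma}{1+\sigma}|x|^2$. Summing the geometric series gives $x^\top\mathsf Ux\le\frac\sigma{1-\sigma}|x|^2$, that is,
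$$x^\top\mathsf Ux\le\sigma\,x^\top\mathsf H'x\qquad\text{on }\mathcal V.$$
By the Courant–Fischer theorem, the $m-1$ smallest eigenvalues of $(\mathsf H')^{-1}\mathsf U$ are at most $\sigma$. If $Ax$ lies in the span of the corresponding eigenvectors, (B.2) gives
$$x^\top\mathsf E'x\le\sigma^2x^\top A^\top\mathsf H'Ax\le\sigma^2x^\top(\mathsf H'+\mathsf E')x.$$
Such $x$ form a subspace of dimension $m-1$, and rearranging proves the claim at $t+1$.

*Step 4: counting iterations.* The square of the largest eigenvalue of $(\mathsf H')^{-1}\mathsf U$ is at most
$$\frac43\operatorname{Tr}\big(\mathsf U(\mathsf H')^{-1}\mathsf U\big)=\frac{4\operatorname{Tr}\mathsf E'}{3a^2}=\frac{4\alpha\operatorname{Tr}\mathsf P^{t+1}}{3a^2}\le\frac{m\alpha}3.$$
The other eigenvalues are at most $\sigma\le\beta\sqrt{t+1}$. For $t+1\le\frac1{16}\sqrt{m/\alpha}$, the hypothesis $m^7\alpha\le1/81$ therefore gives
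$$\operatorname{Tr}\mathsf U\le\operatorname{Tr}\big((\mathsf H')^{-1}\mathsf U\big)\le\sqrt{m\alpha}\Big(\frac1{\sqrt3}+\frac54(m^7\alpha)^{1/4}\Big)\le\sqrt{m\alpha}.$$
Thus $\operatorname{Tr}\mathsf P^T\ge m/16=\frac12\operatorname{Tr}\mathsf P^0$ for all $T\le\frac1{16}\sqrt{m/\alpha}$.

For each fixed $t$, we have $\Phi(K^t)/N\to\operatorname{Tr}\mathsf P^t$ as $N\to\infty$. Since $\ell\le1/\alpha$, the theorem follows. ∎
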